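# The Price of Equivalence Between Interpolation and SVMs: Sharp Rates over All Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

In some overparameterized problems the hard-margin support vector machine (SVM) is identical to the minimum-norm interpolant of the labels. This is known as support vector proliferation (SVP). Kaushik, McRae, Davenport and Muthukumar showed that SVP can occur while the common solution consistently estimates the regression function. We determine how accurate this estimate can be when the kernel is chosen freely. On a ball of radius $R$ in a reproducing kernel Hilbert space with kernel bounded by $1$, interpolation attains squared error $O(n^{-1/2})$. If SVP is required, this rate survives for $R<1$, but for every $R>1$ the best worst-case rate is exactly $1/\log n$. On Sobolev balls of smoothness $s$ in dimension $m$, requiring SVP replaces $s$ in the minimax rate by $\min\{s,\max\{2,s-m/2\}\}$. Thus SVP is compatible with minimax optimality if and only if $s\le 2$. The lower bounds assume nothing about the eigenvalues or eigenfunctions of the kernel, and explicit kernels match them up to constants.

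## 1 Introduction

Overparameterized models can fit noisy labels exactly and still predict well [2, 4]. They can also be insensitive to the loss function used in training. The strongest form of this insensitivity is *support vector proliferation* (SVP), in which the hard-margin SVM and the minimum-norm interpolant (MNI) of the labels are the same function [16, 11]. SVP is a useful tool because the MNI has a closed form, so its error bounds transfer to the SVM.

In the first settings where SVP was proved, the common solution is shrunk so heavily that it does not estimate the regression function $\eta^*(x)=\mathbf E[y\mid x]$. Kaushik, McRae, Davenport and Muthukumar [13] extended SVP to kernels with structured features and showed that heavy shrinkage is unnecessary. When $\eta^*$ lies in the leading eigenspace of a suitable kernel, SVP can hold while the MNI converges to $\eta^*$. The SVM then provides consistent estimates of the class probabilities.

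This raises the question of how far the result can be pushed. Interpolation alone has essentially no statistical cost: with a well-designed kernel, the MNI achieves nearly optimal rates [10]. One might expect a further adjustment of the kernel to give SVP at the same rates. We show that in general no kernel does so, and we compute the loss exactly.

### 1.1 Contributions

We use the label model of [13]. The kernel may depend on the sample size and on the class of possible targets, and SVP must hold for each target in the class.

**A lower bound for every kernel.** Section 3.2 bounds the probability of SVP in terms of the regression risk of the MNI. The only condition on the kernel is that its Gram matrix is invertible.

**Balls in an arbitrary RKHS.** Section 3.3 shows that SVP is compatible with consistency on every ball of a reproducing kernel Hilbert space (RKHS) with bounded kernel. Once the radius exceeds $1$, however, the worst-case sample size for squared error $\varepsilon^2$ rises from $O(\varepsilon^{-4})$ to $\exp(\Theta(\varepsilon^{-2}))$.

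**Exact rates for Sobolev classes.** Section 3.4 identifies three regimes, including a range in which additional smoothness gives no benefit. Section 3.5 shows that on these classes the loss affects probability estimation but not the usual classification rate.

| Target class | Best risk of the MNI | Best risk under SVP |
|---|---|---|
| RKHS ball, $R<1$ | $O(n^{-1/2})$ | $O(n^{-1/2})$ |
| RKHS ball, $R>1$, worst case | $O(n^{-1/2})$ | $\Theta(1/\log n)$ |
| Sobolev, $s\le 2$ | $\Theta(n^{-2s/(2s+m)})$ | $\Theta(n^{-2s/(2s+m)})$ |
| Sobolev, $2\le s\le 2+m/2$ | $\Theta(n^{-2s/(2s+m)})$ | $\Theta(n^{-4/(4+m)})$ |
| Sobolev, $s\ge 2+m/2$ | $\Theta(n^{-2s/(2s+m)})$ | $\Theta(n^{-(2s-m)/(2s)})$ |

### 1.2 Related Work

**Support vector proliferation.** Sufficient conditions for SVP are known for Gaussian and independent sub-Gaussian features [16, 11], mixture models [20, 6], and bounded orthonormal systems [13]. The last of these builds on [15] and is the closest work to ours. The converse results of [11, 1] show that SVP fails for independent features of insufficient effective dimension. They concern a given feature distribution. We know of no earlier bound on the accuracy compatible with SVP over all kernels. Bartlett and Tewari [3] showed that sparse kernel classifiers cannot estimate all conditional probabilities. Our results give an obstruction at the opposite extreme, where every point is a support vector.

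**Rates for interpolating and positive estimators.** Haas et al. [10] add a narrow spike to a smooth kernel so that the MNI imitates ridge regression, and obtain Sobolev rates within a logarithmic factor. All our constructions use this device.

The barrier at smoothness $2$ is a statistical counterpart of Korovkin's saturation theorem for positive linear operators [14], and we use his test functions $1,\cos,\sin$. That a low-variance linear estimator must miss narrow features is a familiar idea from linear minimax theory [8, 17]. That theory does not give our bounds, because linear estimators are rate-optimal on Sobolev balls. The index $s-m/2$ also governs pointwise estimation on these balls [9].

Two further ideas in our constructions are borrowed. One is the discrete maximum principle [7]. The other is partitioning by principal components and randomized rounding, from work on covariance loss [5, 12].

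## 2 Background and setup

### 2.1 Notation

Inputs lie in a probability space $(X,\mu)$, and $L_2$ and $L_\infty$ norms refer to $\mu$. The torus $\mathbf T^m$ is identified with $[-\frac12,\frac12)^m$ and carries the uniform measure. We write $\tilde f(\nu)$, $\nu\in\mathbf Z^m$, for Fourier coefficients, and $\|f\|_{H^s}^2=\sum_\nu(1+|\nu|^2)^s|\tilde f(\nu)|^2$.

Constants, including those in $\lesssim$ and $\asymp$, may depend on $m,s,R$. They never depend on $n$, the kernel or the target. Statements about rates hold for $n$ sufficiently large in terms of $m,s,R$.

### 2.2 Classification setting

A *target* is a measurable function $\eta^*:X\to[-1,1]$. We observe $n\ge2$ independent pairs $(x_i,y_i)$ with $x_i\sim\mu$, $y_i\in\{-1,1\}$ and $\mathbf E[y_i\mid x_i]=\eta^*(x_i)$. The noise is $\xi_i=y_i-\eta^*(x_i)$. A subscript on $\mathbf P$ or $\mathbf E$ indicates the target.

### 2.3 Ridgeless kernel regression and the kernel SVM

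A measurable positive semidefinite kernel $k$, with RKHS $\mathcal H$, is *admissible* if $K=[k(x_i,x_j)]_{i,j\le n}$ is almost surely invertible. The MNI minimizes $\|f\|_{\mathcal H}$ subject to $f(x_i)=y_i$ for all $i$. It equals
$$\hat\eta=\sum_{i=1}^n z_i\,k(\cdot,x_i),\qquad z=K^{-1}y .$$
The SVM minimizes the same norm subject to $y_if(x_i)\ge1$. SVP is the event that the two solutions coincide.

### 2.4 Optimal risks

For a class $\mathcal F$ of targets and an independent test point $x\sim\mu$, define
$$\mathcal R_n(k,\mathcal F)=\sup_{\eta^*\in\mathcal F}\mathbf E_{\eta^*}\min\{1,|\hat\eta(x)-\eta^*(x)|^2\}.$$
Lower bounds for this truncated risk also hold for the usual squared error. We compare
$$\mathcal R^*_n(\mathcal F)=\inf_k\mathcal R_n(k,\mathcal F),\qquad
\mathcal R^{\rm SVP}_n(\mathcal F)=\inf\Big\{\mathcal R_n(k,\mathcal F):\ \inf_{\eta^*\in\mathcal F}\mathbf P_{\eta^*}({\rm SVP})\ge\tfrac12\Big\},$$
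where $k$ ranges over admissible kernels. All our rates are unchanged if $\frac12$ is replaced by another fixed number in $(0,1)$.

## 3 Main results

We first describe a configuration of targets that obstructs SVP and state the resulting lower bound. We then apply it to RKHS balls and Sobolev balls, with matching upper bounds.

### 3.1 Target model

Fix a measurable map $\phi:X\to\mathbf R^p$ with $\|\phi(x)\|_1\le\frac12$ for all $x$. It need not be related to the kernel. We call the targets
$$g_\sigma=\langle\sigma,\phi\rangle,\qquad\sigma\in\{-1,1\}^p,$$
*probes*. They satisfy $|g_\sigma|\le\frac12$.

**Assumption 1.** There are numbers $\rho,a\in(0,1]$ and $M\ge1$, a random index $t$, and a measurable family of targets $\eta_t$, sets $B_t\subset X$ and vectors $c_t\in\mathbf R^p$ with the following properties.

1. (Uniform location) $\mu(B_t)=\rho$ for every $t$, and $\mathbf P(x\in B_t)=\rho$ for every fixed $x$.
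2. (Flattened peak) On $B_t$ we have $\eta_t=1$ and $\langle c_t,\phi\rangle\ge1+a$.
3. (Small correction) For every $t$, the function $\psi_t=\langle c_t,\phi\rangle-\eta_t$ satisfies
$$\max\big\{1+\|c_t\|_2^2,\ \ n\|\psi_t\|_{L_2}^2,\ \ n\rho\|\psi_t\|_{L_\infty}^2\big\}\le M^2 .$$

In words, a linear combination of probes rises above $1$ on a small set, and $\eta_t$ is obtained by cutting off this peak.

### 3.2 A general obstruction to SVM equivalence

**Theorem 1 (Accuracy limits SVP).** Suppose Assumption 1 holds, and let $k$ be any admissible kernel. Set $\varepsilon=a/M$ and
$$\mathcal L=\max_\sigma\mathbf E_{g_\sigma}\min\{1,\varepsilon^{-2}|\hat\eta(x)-g_\sigma(x)|^2\}.$$
Then, for an absolute constant $C$ and some $t$,
$$\mathbf P_{\eta_t}\Big(\#\{i:y_iz_i<0\}\le\frac{n\rho}4\Big)\le C\Big(\mathcal L+\frac1{n\rho}\Big).$$
In particular, if $\mathcal F$ contains all probes and all $\eta_t$, then
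$$\inf_{\eta^*\in\mathcal F}\mathbf P_{\eta^*}({\rm SVP})\le C\Big(\frac{\mathcal R_n(k,\mathcal F)}{\varepsilon^2}+\frac1{n\rho}\Big).\tag{1}$$

When $n\rho\to\infty$, this gives $\mathcal R_n^{\rm SVP}(\mathcal F)\gtrsim\varepsilon^2$. It also shows that kernels with risk $o(\varepsilon^2)$ have worst-case SVP probability tending to zero.

The conclusion extends to the risk of the SVM. If SVP has probability $1-o(1)$ uniformly on $\mathcal F$, replacing the MNI by the SVM changes $\mathcal L$ by $o(1)$, so the SVM also has risk $\gtrsim\varepsilon^2$. Clipping the estimate to $[-1,1]$ does not help, since it reduces the truncated loss on a probe by a factor of at most $4$.

### 3.3 Implications for balls in an arbitrary RKHS

Let $X=\mathbf T$. This entails no loss of generality among atomless standard probability spaces, which are all isomorphic. Let $\mathcal K$ be the set of measurable kernels $k_0$ with separable RKHS $\mathcal H_0$ and $k_0(x,x)\le1$ for all $x$. Define
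$$\mathcal F(k_0,R)=\{\eta:\ \|\eta\|_{\mathcal H_0}\le R,\ |\eta|\le1\}.$$
The kernel $k_0$ only describes the targets. The kernel $k$ used for learning is unrestricted.

**Theorem 2 (SVP on RKHS balls).** Fix $R>0$.

1. For every $k_0\in\mathcal K$, we have $\mathcal R_n^*(\mathcal F(k_0,R))\lesssim n^{-1/2}$. If $R<1$, then also $\mathcal R_n^{\rm SVP}(\mathcal F(k_0,R))\lesssim n^{-1/2}$.
2. If $R>1$, then
$$\sup_{k_0\in\mathcal K}\mathcal R_n^{\rm SVP}(\mathcal F(k_0,R))\asymp\frac1{\log n}.$$
3. If $R>1$, there is a single $k_0\in\mathcal K$, independent of $n$, with $\mathcal R_n^{\rm SVP}(\mathcal F(k_0,R))\gtrsim(\log n)^{-3}$.

The coexistence of SVP and consistency found in [13] therefore extends to every such ball. There is nevertheless a fixed RKHS on which it cannot hold at any polynomial rate.

### 3.4 Exact rates for Sobolev classes

Let $X=\mathbf T^m$, fix $R>1$, and set $\mathcal F_s=\{\eta:\|\eta\|_{H^s}\le R,\ |\eta|\le1\}$.

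**Theorem 3 (SVP on Sobolev balls).** For every $m\ge1$ and $s>0$,
$$\mathcal R_n^*(\mathcal F_s)\asymp n^{-\frac{2s}{2s+m}},\qquad
\mathcal R_n^{\rm SVP}(\mathcal F_s)\asymp n^{-\frac{2\bar s}{2\bar s+m}},\qquad
\bar s=\begin{cases}s,&s\le2,\\ 2,&2\le s\le2+m/2,\\ s-m/2,&s\ge2+m/2.\end{cases}$$
The second rate is attained by continuous translation-invariant kernels for which SVP has probability $1-O(n^{-2})$ uniformly on $\mathcal F_s$.

The first rate is the classical minimax rate, and the gap can be large. For $m=20$ and $s=12$, the two rates are $n^{-6/11}$ and $n^{-1/6}$. The optimal kernels have Fourier eigenfunctions, so no other feature family improves on the one in the main example of [13].

**Corollary 1 (Failure of SVP for accurate kernels).** Let $k_n$ be admissible kernels on $\mathbf T^m$.

1. Suppose $s>2$ and $\mathcal R_n(k_n,\mathcal F_s)\le n^{-2s/(2s+m)+o(1)}$. Then there is a sequence of targets in $\mathcal F_s$ for which, with probability tending to $1$, SVP fails and $\#\{i:y_iz_i<0\}\gtrsim n^{2\bar s/(2\bar s+m)}$.
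2. Suppose SVP has probability at least $\frac12$ for every $C^\infty$ target. Then the risk is $\gtrsim n^{-4/(4+m)}$ on some member of a fixed finite set of trigonometric polynomials of degree one.

### 3.5 Classification with the kernel SVM

A classifier is unchanged by positive rescaling. Allowing such a rescaling removes the loss in Theorem 3.

**Corollary 2 (Classification under SVP).** For every $m\ge1$ and $s>0$, there are continuous translation-invariant admissible kernels $k_n$ and a constant $b>0$ with the following properties. With probability $1-O(n^{-2})$, SVP holds for all $2^n$ labelings of the inputs. Uniformly on $\mathcal F_s$, the estimate $(1+b)\hat\eta$ has risk $\lesssim n^{-2s/(2s+m)}$, and the SVM has expected excess classification risk $\lesssim n^{-s/(2s+m)}$.

Both corollaries are proved in Appendix B.

## 4 Proofs of main theorems

### 4.1 Overview of analysis

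We use the criterion of Hsu, Muthukumar and Xu [11, Lemma 1], in a form that allows ties. Let $\hat\eta_{\setminus i}$ be the MNI computed without the $i$th example.

**Proposition 1.** If $K$ is invertible, SVP holds if and only if $y_iz_i\ge0$ for all $i$. Moreover, $y_iz_i<0$ if and only if $y_i\hat\eta_{\setminus i}(x_i)>1$.

The first statement is the KKT condition for the SVM. The second follows from the block inversion identity $z_i=(K^{-1})_{ii}\,(y_i-\hat\eta_{\setminus i}(x_i))$.

The lower bound has three steps. First, an interpolant that is accurate on the probes has small weights and nearly reproduces $\phi$. Second, this remains true after one training point is deleted. Third, small weights cannot detect the narrow correction $\psi_t$, so the leave-one-out prediction restores the peak and exceeds $1$.

Section 4.2 carries out these steps, and Section 4.3 constructs the targets. Sections 4.4 and 4.5 give the matching kernels.

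### 4.2 Leave-one-out overshoot

Let $S=(x_1,\dots,x_l)$ have an invertible Gram matrix. The value at $x$ of the MNI of any $y\in\mathbf R^l$ is $\langle w(S,x),y\rangle$, for a weight vector $w(S,x)$ that does not depend on $y$. Define
$$e(S,x)=\sum_{j}w_j(S,x)\phi(x_j)-\phi(x),\qquad\omega(S,x)^2=\|w(S,x)\|_2^2+\|e(S,x)\|_2^2 .$$
For $l\le n$, let $W_l=\mathbf E\min\{1,\omega(S,x)^2/\varepsilon^2\}$, where $x_1,\dots,x_l,x$ are independent with law $\mu$. Note that $\varepsilon\le1$.

**Lemma 1 (Accuracy controls the weights).** $W_n\le C\mathcal L$ for an absolute constant $C$.

*Proof.* Fix $S$ and $x$. Draw $\sigma$ uniformly, and draw the labels from $g_\sigma$. The error is
$$Z=\hat\eta(x)-g_\sigma(x)=\langle w,\xi\rangle+\langle\sigma,e\rangle .$$
Given $\sigma$, the $\xi_j$ are independent and centered, with $|\xi_j|\le\frac32$ and $\frac34\le\mathbf E\xi_j^2\le1$. Hence $\mathbf EZ^2\ge\frac34\omega^2$. Expanding fourth powers gives $\mathbf E\langle w,\xi\rangle^4\le3\|w\|_2^4$ and $\mathbf E\langle\sigma,e\rangle^4\le3\|e\|_2^4$, so $\mathbf EZ^4\le24\omega^4$.

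By the Paley–Zygmund inequality, $Z^2\ge\frac38\omega^2$ with probability at least an absolute constant. Thus $\min\{1,\omega^2/\varepsilon^2\}\le C\,\mathbf E\min\{1,Z^2/\varepsilon^2\}$. Averaging over $S$ and $x$ proves the claim. ∎

The risk of an interpolant need not be monotone in the sample size, so the passage from $n$ to $n-1$ points requires an argument.

**Lemma 2 (Deleting a point).** $W_{n-1}\le8W_n$.

*Proof.* Let $S$ consist of $n-1$ independent points, and let $x,x'$ be two more. Let $\ell$ be the value at $x$ of the MNI of $(0,\dots,0,1)$ on $(S,x')$. The MNI on $(S,x')$ equals the MNI on $S$ plus its residual at $x'$ times this function. Indeed, both sides interpolate the same values and lie in the span of the same kernel sections. Therefore
$$w((S,x'),x)=\big(w(S,x)-\ell\,w(S,x'),\ \ell\big),\qquad e((S,x'),x)=e(S,x)-\ell\,e(S,x').$$

Put $\Omega=\max\{\omega((S,x'),x),\ \omega((S,x),x')\}$. The identities give $|\ell|\le\Omega$ and, by the triangle inequality,
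$$\omega(S,x)\le\Omega+\Omega\,\omega(S,x').$$
The same inequality holds with $x$ and $x'$ exchanged. If $\Omega\le\frac12$, the two inequalities imply $\omega(S,x)\le2\Omega$. If $\Omega>\frac12$, then $4\Omega^2/\varepsilon^2>1$. In either case,
$$\min\{1,\omega(S,x)^2/\varepsilon^2\}\le\min\{1,4\Omega^2/\varepsilon^2\}.$$
Each of the two terms defining $\Omega$ has the distribution used in $W_n$. The right side therefore has expectation at most $8W_n$. ∎

**Lemma 3 (Overshoot on the peak).** Draw $t$ as in Assumption 1, and then draw the data from $\eta_t$. Then
$$p_0:=\mathbf P\big(\hat\eta_{\setminus n}(x_n)\le1\ \big|\ x_n\in B_t\big)\le3W_{n-1}+\frac1{n\rho}.$$

*Proof.* We work conditionally on $x_n\in B_t$. By Assumption 1(1), $x_n$ still has law $\mu$. The points $S=(x_1,\dots,x_{n-1})$ remain i.i.d. and independent of $(t,x_n)$. Thus $\omega=\omega(S,x_n)$ has the distribution used in $W_{n-1}$.

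Let $T=\sum_{j<n}\psi_t(x_j)^2$. Given $t$, its mean is at most $M^2$, and its variance is at most
$$n\|\psi_t\|_{L_2}^2\|\psi_t\|_{L_\infty}^2\le M^4/(n\rho).$$
Hence $\mathbf P(T>2M^2)\le1/(n\rho)$.

Since $y_j=\langle c_t,\phi(x_j)\rangle-\psi_t(x_j)+\xi_j$, we have
$$\hat\eta_{\setminus n}(x_n)-\langle c_t,\phi(x_n)\rangle=\langle c_t,e\rangle-\sum_{j<n}w_j\psi_t(x_j)+\sum_{j<n}w_j\xi_j .$$
Condition also on $t$ and the inputs. By Cauchy–Schwarz, the second moment of the right side is at most $(\|c_t\|_2^2+T)\omega^2+\|w\|_2^2$. This is at most $3M^2\omega^2$ when $T\le2M^2$.

If $\hat\eta_{\setminus n}(x_n)\le1$, the left side is at most $-a$. On $\{T\le2M^2\}$, Markov's inequality bounds the conditional probability of this event by $\min\{1,3\omega^2/\varepsilon^2\}$. Taking expectations completes the proof. ∎

*Proof of Theorem 1.* Keep $t$ random. Let $N$ count the inputs in $B_t$, and let $N'$ count those that also satisfy $\hat\eta_{\setminus i}(x_i)\le1$. All labels in $B_t$ equal $1$. By Proposition 1, at least $N-N'$ indices have $y_iz_i<0$.

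Since $N$ is binomial, $\mathbf P(N<n\rho/2)\le4/(n\rho)$. By exchangeability, $\mathbf EN'=n\rho p_0$, so $\mathbf P(N'\ge n\rho/4)\le4p_0$. Outside these two events, $N-N'>n\rho/4$. Lemmas 1–3 now give the first claim on average over $t$, and hence for some $t$. Inequality (1) follows from Proposition 1 and $\mathcal L\le\mathcal R_n(k,\mathcal F)/\varepsilon^2$. ∎

### 4.3 Construction of the hard targets

*Proof of the lower bounds in Theorem 2.* For each $j\ge1$, split $\mathbf T$ into $2^j$ equal intervals $B_t$ and put $D=12j$. There are vectors $v_t\in\{-1,1\}^D$ with $|\langle v_t,v_{t'}\rangle|\le D/2$ for all $t\ne t'$. Indeed, by Hoeffding's inequality, random vectors fail with probability at most $4^je^{-D/8}<1$. Set $v(x)=v_t$ for $x\in B_t$, and define
$$k^{(j)}(x,x')=\frac{\langle v(x),v(x')\rangle}{2D}+\frac12\sum_t\mathbf 1_{B_t}(x)\mathbf 1_{B_t}(x').$$
For weights $\theta_j\ge0$ summing to $1$, let
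$$k_0=\frac1R+\Big(1-\frac1R\Big)\sum_j\theta_jk^{(j)}\in\mathcal K .$$

Choose the level $j=j(n)$ with $\log n\le n2^{-j}<2\log n$, and suppose $\theta_j>0$. From now on, $B_t$, $D$ and $v$ refer to this level. Expressing a function in the features of $k_0$ gives
$$\big\|b_0+\langle c,v(\cdot)\rangle+b_1\mathbf 1_{B_t}\big\|_{\mathcal H_0}^2\le Rb_0^2+\frac{2(D\|c\|_2^2+b_1^2)}{(1-1/R)\theta_j}.\tag{2}$$

Let $a^2=\theta_j\min\{1,(R-1)^2/10\}$, and define
$$\eta_t=1-a+\frac{2a}D\langle v_t,v(\cdot)\rangle-a\mathbf 1_{B_t},\qquad\phi=\Big(\frac14,\ \frac a{4D}v(\cdot)\Big).$$
Then $\eta_t=1$ on $B_t$, and $1-2a\le\eta_t\le1$ elsewhere. Also $\|\phi\|_1\le\frac12$. By (2),
$$\|\eta_t\|_{\mathcal H_0}^2\le R+\frac{10a^2}{(1-1/R)\theta_j}\le R^2,$$
and the same bound holds for every probe.

Take $t$ uniform and $c_t=(4(1-a),8v_t)$. Then $\psi_t=a\mathbf 1_{B_t}$, and $\langle c_t,\phi\rangle=1+a$ on $B_t$. Assumption 1 holds with $\rho=2^{-j}$ and $M^2\asymp\log n$. Since $n\rho\to\infty$, inequality (1) gives
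$$\mathcal R_n^{\rm SVP}(\mathcal F(k_0,R))\gtrsim\theta_{j(n)}/\log n .$$
Putting all the weight on $j(n)$ proves the lower bound in part 2. The fixed weights $\theta_j=1/(j(j+1))$ prove part 3. ∎

*Proof of the lower bounds in Theorem 3.* Set
$$s_*=\max\{2,s-m/2\},\qquad h=n^{-1/(2s_*+m)},\qquad\lambda=\kappa h^{s_*-2},$$
where $\kappa\in(0,1/m]$ is a small constant. Let $q(x)=\sum_{l=1}^m\sin^2(\pi x_l)$, where $x_l$ denotes a coordinate of $x$. Then $4|x|^2\le q(x)\le\pi^2|x|^2$.

Fix a smooth $\chi:\mathbf R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define
$$g=1+\lambda(h^2-q),\qquad\psi_0=\lambda(h^2-q)\,\chi(q/h^2),\qquad\eta_0=g-\psi_0 .$$
We have $\eta_0=1$ where $q\le h^2$, and $0\le\eta_0\le1$ elsewhere. The set $B_0=\{q\le h^2/2\}$ has measure $\rho\asymp h^m$. On it, $g\ge1+a$ with $a=\lambda h^2/2$.

The function $\psi_0$ is bounded by $2a$ and supported in $\{|x|\le h\}$. On that set, each derivative of $q/h^2$ of order $J$ is $O(h^{-J})$. By the chain rule, $\|\psi_0\|_{H^J}\lesssim\lambda h^{2-J+m/2}$ for $J=0$ and $J=\lceil s\rceil$. Hölder's inequality for Fourier coefficients gives
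$$\|f\|_{H^s}\le\|f\|_{L_2}^{1-s/J}\|f\|_{H^J}^{s/J},\qquad J=\lceil s\rceil.\tag{3}$$
Hence $\|\psi_0\|_{H^s}\lesssim\lambda h^{2-s+m/2}\le\kappa$. It follows that $\|\eta_0\|_{H^s}\le1+C\kappa\le R$ for small $\kappa$.

Let $\eta_t,\psi_t,B_t$ be the translates by a uniform $t\in\mathbf T^m$. Take
$$\phi(x)=\kappa'\,(1,\cos2\pi x_1,\sin2\pi x_1,\dots,\cos2\pi x_m,\sin2\pi x_m),$$
with a constant $\kappa'$ so small that $\|\phi\|_1\le\frac12$ and all probes lie in $\mathcal F_s$. Each translate of $g$ equals $\langle c_t,\phi\rangle$ with $\|c_t\|_2\lesssim1$. Since $nh^ma^2\asymp1$, Assumption 1 holds with
$$M\asymp1,\qquad\varepsilon^2\asymp n^{-2s_*/(2s_*+m)},\qquad n\rho\asymp\varepsilon^{-2}.\tag{4}$$
Thus $\mathcal R_n^{\rm SVP}(\mathcal F_s)\gtrsim n^{-2s_*/(2s_*+m)}$. The classical bound in Lemma 10 gives $\mathcal R_n^{\rm SVP}\ge\mathcal R_n^*\gtrsim n^{-2s/(2s+m)}$. Finally, $\bar s=\min\{s,s_*\}$. ∎

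### 4.4 Kernels for RKHS balls

We begin with a version of the spike construction of [10]. On $\mathbf T^m$, let $\Lambda(x)=\prod_l(1-|x_l|/\delta)_+$ with $\delta=n^{-4}/\pi$.

**Lemma 4 (Reduction to ridge regression).** Let $k_1$ be a measurable kernel with Gram matrix $K_1$, let $\alpha>0$, and let
$$\hat f=\sum_i\big[(K_1+\alpha I)^{-1}y\big]_i\,k_1(\cdot,x_i).$$
The kernel $k(x,x')=k_1(x,x')+\alpha\Lambda(x-x')$ is admissible. Outside an event of probability at most $n^{-2}$ that depends only on $x_1,\dots,x_n$ and the test point $x$, its MNI satisfies $\hat\eta(x)=\hat f(x)$, and SVP holds whenever $\max_i|\hat f(x_i)|\le1$.

*Proof.* Write $\operatorname{sinc}r=(\sin r)/r$. The coefficients $\tilde\Lambda(\nu)=\prod_l\delta\operatorname{sinc}^2(\nu_l/n^4)$ are all positive, because $\pi$ is irrational. So $\Lambda$ is strictly positive definite.

With probability at least $1-n(n+1)\delta\ge1-n^{-2}$, the $n+1$ points are pairwise more than $\delta$ apart in the maximum norm. Then $K=K_1+\alpha I$ and $\hat\eta(x)=\hat f(x)$. Also $\alpha y_iz_i=1-y_i\hat f(x_i)$, so Proposition 1 applies. ∎

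Since the loss is bounded by $1$, the exceptional event adds at most $n^{-2}$ to the risk.

*Proof of Theorem 2, part 1.* Take $k_1=k_0$ and $\alpha=\sqrt n$. Let $\mathcal A:\mathcal H_0\to\mathbf R^n$ be evaluation at the inputs, so that $K_1=\mathcal A\mathcal A^*$. Write
$$\hat f=f_{\rm sig}+\mathcal A^*(K_1+\alpha I)^{-1}\xi,\qquad f_{\rm sig}=\mathcal A^*(K_1+\alpha I)^{-1}\mathcal A\eta^* .$$
The operator applied to $\eta^*$ lies between $0$ and $I$. Hence $f_{\rm sig}$ and $f_{\rm sig}-\eta^*$ both have $\mathcal H_0$ norm at most $R$. The matrix $H=K_1(K_1+\alpha I)^{-1}$ satisfies $H^2\preceq K_1/\alpha$, so $(H^2)_{ii}\le1/\alpha$. Conditionally on the inputs,
$$\mathbf E\|\hat f-\eta^*\|_{\mathcal H_0}^2\le R^2+\frac{\operatorname{tr}K_1}{\alpha^2}\le R^2+1,\qquad
\frac1n\mathbf E\|\mathcal A(\hat f-\eta^*)\|_2^2\le\frac{\alpha R^2}{4n}+\frac1\alpha .$$
The second bound uses $\alpha^2r/(r+\alpha)^2\le\alpha/4$ for $r\ge0$.

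Let $\Sigma=\mathbf E[\mathcal A^*\mathcal A/n]$. For every $f\in\mathcal H_0$,
$$\|f\|_{L_2}^2\le\tfrac1n\|\mathcal Af\|_2^2+\|\Sigma-\mathcal A^*\mathcal A/n\|_{\rm HS}\,\|f\|_{\mathcal H_0}^2 .$$
The Hilbert–Schmidt norm here has second moment at most $1/n$. Together, these bounds give risk $\lesssim n^{-1/2}$.

If $R<1$, then $|\hat f(x_i)|\le R+|(H\xi)_i|$. By Hoeffding's inequality, all these values are at most $1$ except with probability $2n\exp(-\sqrt n(1-R)^2/2)$. Lemma 4 gives SVP. ∎

*Proof of the upper bound in Theorem 2, part 2.* Apply Lemma 8 with $D=\lfloor(\log n)/10\rfloor$. It gives a partition into at most $\sqrt n$ cells such that the cellwise average $\bar\eta$ of any target in the ball satisfies $\|\bar\eta-\eta^*\|_{L_2}^2\le7R^2/D$.

Let $k_1(x,x')$ be the indicator that $x$ and $x'$ share a cell, and let $\alpha=1$. On a cell $E$ containing $n_E$ inputs,
$$\hat f=\frac{1}{n_E+1}\sum_{x_i\in E}y_i.$$
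Thus $|\hat f|<1$ for every labeling, and Lemma 4 gives SVP. Given $n_E$, the mean squared distance from this value to $\bar\eta$ is at most $1/(n_E+1)$. Since $\mu(E)\,\mathbf E[1/(n_E+1)]\le1/n$, the risk is at most $7R^2/D+n^{-1/2}+n^{-2}$. ∎

### 4.5 Kernels for Sobolev balls

Throughout this section, $h=n^{-1/(2s'+m)}$ with $s'\in\{s,\bar s\}$, and $\tau=\sqrt{\log n/(nh^m)}\to0$. Let $\mathcal P_h$ be convolution with the density $h^{-m}\prod_l(1-|x_l|/h)_+$. Its multiplier $P_h(\nu)=\prod_l\operatorname{sinc}^2(\pi h\nu_l)$ lies in $[0,1]$ and satisfies
$$1-P_h(\nu)\asymp\min\{1,h|\nu|\}^2.\tag{5}$$

For an integer $L\ge1$, put $\mathcal U=I-(I-\mathcal P_h)^L$, so that $0\preceq\mathcal U\preceq I$. This operator is convolution with an even function $u$ supported in $\{\|x\|_\infty\le Lh\}$. We have $|u|\lesssim h^{-m}$, and $u$ has Lipschitz constant $O(h^{-m-1})$. Write $u_x=u(\cdot-x)$.

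For $b>0$, we use two choices of $L$ and of a penalty operator $\mathcal M\succeq bI$:

- **Positive design:** $L=1$ and $\mathcal M=bI+C_0(I-\mathcal P_{4h})$, where $C_0=2\cdot8^m$.
- **High-order design:** $L=\lceil s/2\rceil$ and $\mathcal M=(1+b)I-\mathcal U^2$.

In both cases we apply Lemma 4 with $\alpha=n$ and the continuous translation-invariant kernel
$$k_1(x,x')=\langle u_x,\mathcal M^{-1}u_{x'}\rangle_{L_2}.$$

Let $\Sigma_n$ be the integral operator with kernel $\frac1n\sum_iu(t-x_i)u(t'-x_i)$. Its mean is $\mathcal U^2$. Put $\Delta=\Sigma_n-\mathcal U^2$. By Lemma 9, with probability at least $1-n^{-2}$,
$$\sup_{t,t'}|\Delta(t,t')|\lesssim\tau h^{-m},\qquad\|\Delta\|_{L_2\to L_2}+\|\Delta\|_{L_\infty\to L_\infty}\lesssim\tau,\qquad\sup_t\frac1n\sum_i|u(t-x_i)|\lesssim1.\tag{6}$$

The ridge coefficients are $(y_i-\hat f(x_i))/n$. Therefore $\hat f=\mathcal U\gamma$, where $\gamma=\mathcal M^{-1}\frac1n\sum_i(y_i-\hat f(x_i))u_{x_i}$. Equivalently,
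$$(\mathcal M+\Sigma_n)\gamma=\frac1n\sum_iy_iu_{x_i}.\tag{7}$$
Define the deterministic functions $\gamma_0=(\mathcal M+\mathcal U^2)^{-1}\mathcal U\eta^*$ and $f_0=\mathcal U\gamma_0$. Subtraction gives
$$(\mathcal M+\mathcal U^2+\Delta)(\gamma-\gamma_0)=\zeta,\qquad\zeta=\frac1n\sum_i(y_i-f_0(x_i))u_{x_i}-\mathcal U(\eta^*-f_0).\tag{8}$$
Here $\zeta$ is an average of independent centered functions.

**Lemma 5 (Risk).** For both designs,
$$\mathcal R_n(k,\mathcal F_s)\lesssim b^2+h^{2\min\{s,2L\}}+(nh^m)^{-1}.$$

*Proof.* First, $\mathcal M+\mathcal U^2\succeq cI$ for a constant $c>0$. In the high-order design this operator equals $(1+b)I$. In the positive design, (5) bounds $P_h(\nu)^2$ below when $h|\nu|$ is small, and bounds $1-P_{4h}(\nu)$ below otherwise.

On the event (6), equation (8) therefore gives $\|\hat f-f_0\|_{L_2}\lesssim\|\zeta\|_{L_2}$. Since $\|f_0\|_{L_2}\le\|\eta^*\|_{L_2}\le1$,
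$$\mathbf E\|\zeta\|_{L_2}^2\le4\|u\|_{L_2}^2/n\lesssim(nh^m)^{-1}.$$

Finally, $\eta^*-f_0=\mathcal M(\mathcal M+\mathcal U^2)^{-1}\eta^*$. By (5), this multiplier is $\lesssim b+\min\{1,h|\nu|\}^{2L}$. Hence $\|\eta^*-f_0\|_{L_2}\lesssim b+h^{\min\{s,2L\}}$. The exceptional events contribute $O(n^{-2})$. ∎

**Lemma 6 (Maximum principle).** In the positive design, on the event (6), $\|\hat f\|_{L_\infty}<1$ for every labeling.

*Proof.* The kernel of $\Sigma_n$ vanishes unless $\|t-t'\|_\infty\le2h$. By (6) and $u*u\le h^{-m}$, it is at most $2h^{-m}$. On the same set, the kernel of $C_0\mathcal P_{4h}$ is at least $C_0(8h)^{-m}=2h^{-m}$. Thus $C_0\mathcal P_{4h}-\Sigma_n$ has a nonnegative kernel. Its integral over $t'$ is $C_0-r(t)$, where $r(t)=\frac1n\sum_iu(t-x_i)\ge0$.

Equation (7) reads
$$(b+C_0)\gamma=(C_0\mathcal P_{4h}-\Sigma_n)\gamma+\frac1n\sum_iy_iu_{x_i}.$$
In particular, $\gamma$ is continuous. At a point $t$ where $|\gamma|$ attains its maximum $\Gamma$,
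$$(b+C_0)\Gamma\le(C_0-r(t))\Gamma+r(t).$$
Hence $\Gamma\le r(t)/(b+r(t))<1$. Since $u$ is a probability density, $|\hat f|\le\Gamma$. ∎

The high-order design relies instead on slight shrinkage, as in [13]. We avoid a logarithmic loss by using the fact that the label variance is small wherever $|\eta^*|$ is close to $1$.

**Lemma 7 (SVP by shrinkage).** Let $s>2+m/2$ and $h=n^{-1/(2\bar s+m)}$. There is a choice $b\asymp h^{\bar s}$ in the high-order design such that, for every target in $\mathcal F_s$, we have $\|\hat f\|_{L_\infty}<1$ with probability at least $1-2n^{-2}$.

*Proof.* Put $\varepsilon=h^{\bar s}=(nh^m)^{-1/2}$ and $d=1-|\eta^*|$. Since $s>1+m/2$, the function $d$ has Lipschitz constant $O(1)$. By Cauchy–Schwarz and (5),
$$\|\mathcal U^2\eta^*-\eta^*\|_{L_\infty}^2\lesssim\sum_{\nu\ne0}\min\{1,h|\nu|\}^{4L}|\nu|^{-2s}\lesssim h^{2s-m}=\varepsilon^2 .$$
Write this bound as $\|\mathcal U^2\eta^*-\eta^*\|_{L_\infty}\le C_1\varepsilon$, and take $b=(C_1+1)\varepsilon\le1$. Since $f_0=\mathcal U^2\eta^*/(1+b)$, we get $\|f_0-\eta^*\|_{L_\infty}\lesssim\varepsilon$ and
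$$|f_0|\le\frac{1-d+C_1\varepsilon}{1+b}=1-\frac{d+\varepsilon}{1+b}\le1-\frac{d+\varepsilon}2.\tag{9}$$

Whenever $\|x_i-t\|_\infty\le Lh$,
$$\mathbf E[(y_i-f_0(x_i))^2\mid x_i]=1-\eta^*(x_i)^2+(\eta^*-f_0)(x_i)^2\lesssim d(t)+h .$$
The summands of $\zeta(t)$ thus have size $O(h^{-m})$ and variance $O(h^{-m}(d(t)+h))$. Apply Bernstein's inequality (11) on a grid of mesh $n^{-3}$. The discretization error is $O(h^{-m-1}n^{-3})=O(\tau^2)$. With probability at least $1-n^{-2}$, we obtain
$$|\zeta(t)|\lesssim\tau\sqrt{d(t)+h}+\tau^2\quad\text{for all }t.\tag{10}$$

In this design, (8) becomes $(1+b)(\gamma-\gamma_0)=\zeta-\Delta(\gamma-\gamma_0)$. In particular, $\gamma-\gamma_0$ is bounded. On the events (6) and (10), the equation first gives $\|\gamma-\gamma_0\|_{L_\infty}\lesssim\tau$. Substituting this back shows that $\gamma-\gamma_0$ also satisfies the bound in (10). Applying $\mathcal U$, whose kernel has width $O(h)$ and $L_1$ norm $O(1)$, gives
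$$|\hat f-f_0|\le C\big(\tau\sqrt{d+h}+\tau^2\big)\le\frac d2+C'(\tau\sqrt h+\tau^2).$$
Since $\tau=\varepsilon\sqrt{\log n}$, the last term is $o(\varepsilon)$. Together with (9), this yields $|\hat f|\le1-\varepsilon/2+o(\varepsilon)<1$. ∎

*Proof of the upper bounds in Theorem 3.* For $\mathcal R_n^*$, use Lemma 5 with the high-order design, $h=n^{-1/(2s+m)}$ and $b=h^s$.

For $\mathcal R_n^{\rm SVP}$, take $h=n^{-1/(2\bar s+m)}$. If $s\le2+m/2$, use the positive design with $b=h^2$. Otherwise use the design of Lemma 7. In either case, Lemma 5 gives risk $\lesssim h^{2\bar s}$. Lemma 4, together with Lemma 6 or 7, gives SVP with probability $1-O(n^{-2})$. ∎

## 5 Discussion

SVP requires the leave-one-out predictions to stay below $1$ at every positive example. This is a pointwise constraint on a linear estimator. Our kernels meet it either by a maximum principle, which limits the usable smoothness to $2$, or by shrinking enough to cover the uniform approximation error, which costs $m/2$ derivatives. Theorem 3 shows that no kernel improves on the better of these two methods.

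The Sobolev targets of Section 4.3 are within $O(n^{-1/2})$ in $L_2$ of trigonometric polynomials of degree one. For kernels that estimate the probes faster than the rate in (4), a perturbation this small already destroys SVP. The assumption in [13] that the target lies in the leading eigenspace therefore cannot simply be replaced by closeness in $L_2$.

Our lower bounds are worst-case statements. The hard targets depend on $n$ and reach the value $1$, and the kernel is fixed before the data are seen. We have not treated kernels selected from the data, or the boundary case $R=1$ of Theorem 2.

## Appendix A: Concentration bounds and technical lemmas

The first lemma adapts the method of [5, 12] to the operator norm.

**Lemma 8 (A common partition for an RKHS ball).** For $k_0\in\mathcal K$ and an integer $D\ge1$, there is a measurable partition of $\mathbf T$ into at most $e^{5D}$ cells such that every $f\in\mathcal H_0$ and its cellwise average $\bar f$ satisfy $\|f-\bar f\|_{L_2}^2\le7\|f\|_{\mathcal H_0}^2/D$.

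*Proof.* The covariance operator $\Sigma$ on $\mathcal H_0$ has trace at most $1$. Let $F(x)\in\mathbf R^D$ list the values at $x$ of its leading $D$ eigenvectors, orthonormal in $\mathcal H_0$, padded with zeros if necessary. Then $\|F(x)\|_2\le1$. Every $f$ in the unit ball is within $D^{-1/2}$ in $L_2$ of $\langle c,F\rangle$ for some $\|c\|_2\le1$.

Choose a finitely valued measurable $F'$ with $\|F'\|_2\le1$ and $\|F'-F\|_2\le D^{-1/2}$ everywhere. For each value of $F'$, consider rounding its coordinates independently and without bias to adjacent multiples of $D^{-1/2}$. Since $\mu$ is atomless, each level set of $F'$ can be split in proportion to the probabilities of the rounded vectors. This defines a deterministic map $Q:\mathbf T\to D^{-1/2}\mathbf Z^D$ with $\|Q\|_2\le2$ and
$$\|\langle c,F'-Q\rangle\|_{L_2}^2\le\|c\|_2^2/(4D)\quad\text{for all }c .$$
Hence $\|f-\langle c,Q\rangle\|_{L_2}\le\frac52D^{-1/2}$. The average of $f$ over the level sets of $Q$ is at least as close to $f$. The number of level sets is at most
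$$\#\{v\in\mathbf Z^D:\|v\|_2^2\le4D\}\le e^{4D}\Big(\sum_{j\in\mathbf Z}e^{-j^2}\Big)^D\le e^{5D}.\qquad∎$$

We use Bernstein's inequality [19, Section 2.8] in the following form. If $Z_1,\dots,Z_n$ are i.i.d., bounded by $B$, and have variance at most $V$, then for every fixed $A>0$, with probability at least $1-n^{-A}$,
$$\Big|\frac1n\sum_iZ_i-\mathbf EZ_1\Big|\le C_A\Big(\sqrt{\frac{V\log n}n}+\frac{B\log n}n\Big).\tag{11}$$

**Lemma 9 (Concentration of local features).** The bounds (6) hold with probability at least $1-n^{-2}$.

*Proof.* For $Z_i=u(t-x_i)u(t'-x_i)$, we may take $B\lesssim h^{-2m}$ and $V\lesssim h^{-3m}$. For $Z_i=|u(t-x_i)|$, the mean is $O(1)$ and $B,V\lesssim h^{-m}$. Apply (11) and a union bound on a grid of mesh $n^{-3}$. The respective Lipschitz constants are $O(h^{-2m-1})$ and $O(h^{-m-1})$, so the bounds extend off the grid. This proves the first and third claims.

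The symmetric kernel $\Delta(t,t')$ vanishes unless $\|t-t'\|_\infty\le2Lh$. Hence $\sup_t\int|\Delta(t,t')|\,dt'\lesssim\tau$. This bounds the $L_\infty$ operator norm and, by Schur's test, the $L_2$ operator norm. ∎

**Lemma 10 (Classical minimax bound).** Every estimator has worst-case truncated risk $\gtrsim n^{-2s/(2s+m)}$ on $\mathcal F_s$.

*Proof.* We use Assouad's argument [18, Chapter 2]. Let $1/h=\lceil n^{1/(2s+m)}\rceil$, and split the torus into cubes of side $h$. In each cube, place a rescaled copy of a fixed smooth compactly supported bump, with height $\kappa h^s$ and an independent random sign. By (3), for small $\kappa$ all these targets lie in $\mathcal F_s$ and are bounded by $\frac12$.

Changing one sign changes the law of the sample by Kullback–Leibler divergence $O(\kappa^2nh^{2s+m})$. For small $\kappa$, the total variation distance is therefore at most $\frac12$. If $\eta,\eta'$ are the two targets, then for any $f$,
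$$\min\{1,|f-\eta|^2\}+\min\{1,|f-\eta'|^2\}\ge\tfrac12|\eta-\eta'|^2.$$
Each of the $h^{-m}$ cubes thus contributes $\gtrsim h^{2s+m}$ to the average risk. ∎

## Appendix B: Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* For $s>2$ we have $s_*=\bar s<s$. With the targets and parameters in (4), the assumed risk bound gives $\mathcal L\to0$. Theorem 1 proves part 1.

For part 2, use the same construction with $s=2$. Its targets are $C^\infty$, so Theorem 1 forces $\mathcal L\gtrsim1$. Some probe therefore has risk $\gtrsim\varepsilon^2\asymp n^{-4/(4+m)}$. The probes form a fixed finite set of trigonometric polynomials of degree one. ∎

*Proof of Corollary 2.* Use the high-order design with $h=n^{-1/(2s+m)}$. Equation (7) gives $(1+b)\gamma=\frac1n\sum_iy_iu_{x_i}-\Delta\gamma$. On the event (6), it follows that $\|\hat f\|_{L_\infty}\le C/b$ for every labeling, with $C$ independent of $b$. Fix a constant $b>C$. Lemma 4 then gives SVP for all labelings.

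We have $(1+b)f_0=\mathcal U^2\eta^*$, which is within $O(h^s)$ of $\eta^*$ in $L_2$ by (5). The proof of Lemma 5 bounds the squared error of $\hat f$ around $f_0$ by $O((nh^m)^{-1})$. Hence $(1+b)\hat\eta$ has risk $\lesssim h^{2s}$.

The expected excess classification risk of the MNI is
$$\mathbf E\big[|\eta^*(x)|\,\mathbf 1\{\operatorname{sign}\hat\eta(x)\ne\operatorname{sign}\eta^*(x)\}\big]\le\mathbf E\min\{1,|(1+b)\hat\eta(x)-\eta^*(x)|\}\lesssim h^s .$$
The SVM differs from the MNI with probability $O(n^{-2})$, so it satisfies the same bound. ∎

## References

[1] N. Ardeshir, C. Sanford, D. Hsu. Support vector machines and linear regression coincide with very high-dimensional features. *NeurIPS*, 2021.

[2] P. Bartlett, P. Long, G. Lugosi, A. Tsigler. Benign overfitting in linear regression. *PNAS*, 2020.

[3] P. Bartlett, A. Tewari. Sparseness vs estimating conditional probabilities: some asymptotic results. *JMLR*, 2007.

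[4] M. Belkin, A. Rakhlin, A. Tsybakov. Does data interpolation contradict statistical optimality? *AISTATS*, 2019.

[5] M. Boedihardjo, T. Strohmer, R. Vershynin. Covariance's loss is privacy's gain: computationally efficient, private and accurate synthetic data. *Found. Comput. Math.*, 2024.

[6] Y. Cao, Q. Gu, M. Belkin. Risk bounds for over-parameterized maximum margin classification on sub-Gaussian mixtures. *NeurIPS*, 2021.

[7] P. Ciarlet, P.-A. Raviart. Maximum principle and uniform convergence for the finite element method. *Comput. Methods Appl. Mech. Engrg.*, 1973.

[8] D. Donoho, I. Johnstone. Minimax estimation via wavelet shrinkage. *Ann. Statist.*, 1998.

[9] D. Donoho, M. Low. Renormalization exponents and optimal pointwise rates of convergence. *Ann. Statist.*, 1992.

[10] M. Haas, D. Holzmüller, U. von Luxburg, I. Steinwart. Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*, 2023.

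[11] D. Hsu, V. Muthukumar, J. Xu. On the proliferation of support vectors in high dimensions. *AISTATS*, 2021.

[12] V. Jain, A. Sah, M. Sawhney. Optimal minimization of the covariance loss. arXiv:2205.01773.

[13] C. Kaushik, A. McRae, M. Davenport, V. Muthukumar. New equivalences between interpolation and SVMs: kernels and structured features. *SIAM J. Math. Data Sci.*, 2024. arXiv:2305.02304.

[14] P. Korovkin. *Linear Operators and Approximation Theory*. Hindustan Publishing, 1960.

[15] A. McRae, S. Karnik, M. Davenport, V. Muthukumar. Harmless interpolation in regression and classification with structured features. *AISTATS*, 2022.

[16] V. Muthukumar, A. Narang, V. Subramanian, M. Belkin, D. Hsu, A. Sahai. Classification vs regression in overparameterized regimes: does the loss function matter? *JMLR*, 2021.

[17] V. Sadhanala, Y.-X. Wang, R. Tibshirani. Total variation classes beyond 1d: minimax rates, and the limitations of linear smoothers. *NeurIPS*, 2016.

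[18] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[20] K. Wang, C. Thrampoulidis. Binary classification of Gaussian mixtures: abundance of support vectors, benign overfitting, and regularization. *SIAM J. Math. Data Sci.*, 2022.
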